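\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\E}{\mathbb{E}}
\let\leqa\lesssim
\allowdisplaybreaks

\begin{document}

\title{\LARGE A Strong Converse at Every Corner of the Two-User Gaussian Interference Channel,\\ and an Exact Second-Order Arc at Costa's Corner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The corner points of the two-user Gaussian interference channel are shown to obey an exponential strong converse, for all gains and all per-codeword power constraints: beyond a corner, the probability that both receivers are correct decays exponentially. The bound is nonasymptotic, and its remainder is of order $\sqrt n$ at any fixed error probability below one. At Costa's ``missing'' corner point (cross gain $0<a<1$, the other cross gain being arbitrary), the optimal second-order rates are found exactly along an explicit unbounded arc of their boundary, and are bounded elsewhere.
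\end{abstract}

\section{Introduction}

This paper studies the corner points of the two-user Gaussian interference channel when the error probability is not required to vanish. For vanishing error they are all known. The last one, stated by Costa~\cite{Costa85}, was established by Polyanskiy and Wu~\cite{PW16} and by Bustin \textit{et al.}~\cite{Bustin14,Bustin15}, and Rioul~\cite{Rioul16} derived all corner points by a single method. Gohari and Nair~\cite{GohariNair22} then proved that the capacity region has a kink at Costa's corner (see also~\cite{GNN21,GNZ24}). These are weak converses, based on Fano's inequality. A strong converse is known under strong interference~\cite{FongTan16}, and the dispersion under strictly very strong interference~\cite{LeTanMotani15}. To our knowledge, neither was known at Costa's corner.

We obtain two results, for codes of length $n$ and sizes $M_1,M_2$ under per-codeword power constraints. Let $(C'_1,C_2)$ be the corner at which user~2 operates at capacity. First (Proposition~\ref{every}), for all channel parameters, if both receivers are correct with probability $e^{-\Delta}$, then
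\begin{multline}\label{main}
\log M_1\leq nC'_1+(1+K)(nC_2-\log M_2)\\+c\,\bigl(\sqrt{n\Delta}+\Delta\bigr),
\end{multline}
where $K$ is explicit and $c$ depends only on the channel. The corner point theorem of~\cite{Rioul16} is recovered when $\Delta\to0$, and it now holds as soon as $\Delta=o(n)$.

Second (Proposition~\ref{dispersion}), at Costa's corner we find the exact $\sqrt n$ term of the largest possible $\log M_1+\lambda\log M_2$, for every error probability in $(0,1)$ and every weight $\lambda>1+K$. This determines an unbounded arc of the boundary of the second-order region. The rest of that boundary is bounded on both sides, but not determined.

The main tool is a dimension-free comparison between almost Gaussian noise and Gaussian noise of a different power. It remains valid when the noise depends on the message, so that we may condition on correct decoding. The second result also uses a central limit argument that Tan~\cite{Tan26} devised for the multiple access channel (MAC).

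\section{Definitions and Notations}

Logarithms are natural and $C(x)=\frac12\log(1+x)$. We write $\gamma_t$ for the density of $\mathcal N(0,t\mathbf I)$ on $\R^n$, and $G_t$ for a vector with this density, independent of all other variables. The channel is
\begin{equation}
\begin{split}
Y_1&=X_1+\sqrt b\,X_2+Z_1\\
Y_2&=\sqrt a\,X_1+X_2+Z_2,
\end{split}
\end{equation}
with $a,b\geq0$. Each $Z_i$ has density $\gamma_1$, and the joint law of $(Z_1,Z_2)$ is arbitrary. The messages $W_1,W_2$ are uniform over $M_1,M_2$ values, independent of each other and of the noise pair. The codeword $X_i$ is a function of $W_i$ with $\|X_i\|^2\leq nP_i$, where $P_i>0$, and $\hat W_i$ is a function of $Y_i$. Let $\PP$ be the law of $(W_1,W_2,Z_1,Z_2)$ and
\[
\cS=\{\hat W_1=W_1,\ \hat W_2=W_2\}.
\]
The error probability is $1-\PP(\cS)$. Put
\[
C_i=C(P_i),\quad P_\Sigma=aP_1+P_2,\quad C_\Sigma=C(P_\Sigma).
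\]

By symmetry we need only consider the corner $(C'_1,C_2)$. Its known value~\cite{PW16,Rioul16} can be written $C'_1=\min(\alpha,\beta)$, where
\begin{equation}\label{alphabeta}
\begin{split}
\alpha&=\begin{cases}C_\Sigma-C_2&a>0\\+\infty&a=0,\end{cases}\\
\beta&=\begin{cases}C\bigl(P_1/(1+bP_2)\bigr)&b<1\\ \min\{C_1,\,C(P_1+bP_2)-C_2\}&b\geq1.\end{cases}
\end{split}
\end{equation}
\emph{Costa's corner} is the case $0<a<1$, in which $\alpha<\beta$ for every $b$. In that case we set
\begin{equation}\label{K}
K=\frac{1-a}{a\,(1-\sqrt\sigma)^2},\qquad\text{where }\sigma=\frac1{1+P_2}.
\end{equation}
If $a=0$ or $a\geq1$ we set $K=0$. The letter $c$ stands for positive constants that depend only on $(a,b,P_1,P_2)$.

In place of Fano's inequality we use a change of measure, in the manner of Tyagi and Watanabe~\cite{TyagiWatanabe20}.

\begin{definition}[Error-Free Laws]
A law $\Q$ of $(W_1,W_2,Z_1,Z_2)$ is \emph{error-free with cost $\Delta$} if $\Q(\cS)=1$ and $\Delta=D(\Q\|\PP)<\infty$.
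\end{definition}

For instance, if $\cA\subset\cS$ has positive probability, then $\PP(\,\cdot\,|\cA)$ is error-free with cost $-\log\PP(\cA)$. Under $\Q$, messages and noises are in general dependent. The following is a quantitative form of a notation of~\cite{Rioul16}.

\begin{definition}[Almost Inequalities]
Let $\eta$ be a free parameter with $0<\eta\leq\eta_0=(1-\sqrt\sigma)/2$. We write $A\leqa B$ if
\[
A\leq B+c\,(n\eta+\Delta/\eta).
\]
\end{definition}

\emph{In Sections~\ref{prelim}--\ref{missing}, an error-free law $\Q$ is fixed, and entropies and expectations refer to $\Q$ unless otherwise stated.} We write $D(\xi\|\gamma_u|W)$ for the divergence from $\gamma_u$ of the conditional law of $\xi$ given $W$, averaged over $W$. Let $d_i=D(Z_i\|\gamma_1|W_1,W_2)$. The chain rule and the data processing inequality give
\begin{subequations}\label{cost}
\begin{align}
\log (M_1M_2)-H(W_1,W_2)+d_i&\leq\Delta,\label{cost1}\\
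\log M_i-H(W_i)&\leq\Delta,\label{cost2}\\
I(W_1;W_2)\leq I(W_1,Z_1;W_2)&\leq\Delta,\label{cost3}\\
D(Z_i\|\gamma_1|W_1)\leq d_i&\leq\Delta.\label{cost4}
\end{align}
\end{subequations}
In particular, the noises have finite second moments and finite conditional differential entropies given the messages.

\section{Preliminaries}\label{prelim}

Let $W$ take finitely many values, with probabilities $\mu(w)>0$, and let $X=x_W\in\R^n$. Its \emph{equivocation function} is
\[
H_X(t)=H(W\,|\,tX+G_t),\qquad t\geq0.
\]
By the I-MMSE relation~\cite{GSV05}, $-2H_X'(t)$ is the minimum mean-square error in estimating $X$ from $tX+G_t$. This error is nonincreasing in $t$, and is at most $nP/(1+tP)$ if $\E\|X\|^2\leq nP$. Hence $H_X$ is nonincreasing and convex, and
\begin{equation}\label{increment}
H_X(s)-H_X(t)\leq nC(tP)-nC(sP)\qquad(s\leq t).
\end{equation}
We denote by $H_i$ the equivocation function of $(W_i,X_i)$ under $\Q$. It depends on $\Q$ only through the law of $W_i$.

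The first lemma is an entropic form of Borell's reverse hypercontractivity~\cite{Borell82}, which was introduced into converse proofs by Liu, van Handel and Verd\'u~\cite{LvHV}.

\begin{lemma}\label{smooth}
Let $F>0$ be a function on $\R^n$ such that $\log F$ is Lipschitz. For $u,h>0$ and $D(\xi\|\gamma_u)<\infty$,
\[
\E\log(F*\gamma_h)(\xi)\geq\E\log F(G_{u+h})-\frac uh\,D(\xi\|\gamma_u).
\]
\end{lemma}

\begin{IEEEproof}
For $y,y'\in\R^n$ and $v=y-y'$,
\[
(F*\gamma_h)(y)=\E\bigl\{F(y'+G_h)\,e^{v\cdot G_h/h-\|v\|^2/2h}\bigr\}.
\]
By Jensen's inequality,
\[
\log(F*\gamma_h)(y)\geq\E\log F(y'+G_h)-\|y-y'\|^2/2h.
\]
Talagrand's inequality~\cite{Talagrand96} provides a coupling of $\xi$ with a vector $\xi'$ of density $\gamma_u$ such that $\E\|\xi-\xi'\|^2\leq2uD(\xi\|\gamma_u)$. Take $(y,y')=(\xi,\xi')$ and average.
\end{IEEEproof}

\begin{lemma}[Comparison Lemma]\label{compare}
Let $\xi$ be jointly distributed with $W$ in any manner, with $d=D(\xi\|\gamma_u|W)<\infty$. For $0<s<u<t$,
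\[
H_X(t)-\frac{t\,d}{t-u}\leq H(W|uX+\xi)\leq H_X(s)+\frac{s\,d}{u-s}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\pi_t(w|y)$ be the posterior law of $W$ given $tX+G_t=y$, and let $F_{t,w}(z)=1/\pi_t(w|tx_w+z)$. By Bayes' rule,
\begin{equation}\label{F}
F_{t,w}(z)=\sum_{w'}\frac{\mu(w')}{\mu(w)}\,e^{z\cdot(x_{w'}-x_w)-t\|x_{w'}-x_w\|^2/2}.
\end{equation}
Thus $\log F_{t,w}$ is nonnegative and Lipschitz, $F_{u,w}=F_{t,w}*\gamma_{t-u}$, and $H_X(t)=\E\log F_{t,W}(G_t)$.

Put $T=uX+\xi$. The divergence of $(W,T)$ from $(W,uX+G_u)$ equals $d$. By the chain rule, the average divergence of the true posterior of $W$ from $\pi_u(\cdot|T)$ is at most $d$. Therefore
\begin{align*}
H(W|T)&\geq\E\log F_{u,W}(\xi)-d\\
&\geq H_X(t)-\frac{u\,d}{t-u}-d,
\end{align*}
where Lemma~\ref{smooth} was applied for each value of $W$, with $h=t-u$. This is the lower bound.

For the upper bound let $\theta=s/u$ and $h=s(1-\theta)$. Then $\tilde\pi(w|y)=\E\pi_s(w|\theta y+G_h)$ is a probability distribution in $w$, so that
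\begin{align*}
H(W|T)&\leq-\E\log\tilde\pi(W|T)\\
&=-\E\log\bigl((1/F_{s,W})*\gamma_h\bigr)(\theta\xi)\\
&\leq H_X(s)+\frac{s\theta}{h}\,d.
\end{align*}
The last step is Lemma~\ref{smooth}, since $D(\theta\xi\|\gamma_{s\theta}|W)=d$ and $s\theta+h=s$. Finally, $s\theta/h=s/(u-s)$.
\end{IEEEproof}

\begin{remark}
In~\cite{PW16,Rioul16}, almost Gaussian noise is replaced by Gaussian noise of the same power, at a price of order $\sqrt{nd}$. Here the power changes, and the price is linear in $d$ and free of $n$. This is essential at second order, where $d$ is of order $\sqrt n$. Liu and \"Ozg\"ur~\cite{LiuOzgur} used a related change of noise level for the relay channel.
\end{remark}

We now apply the Comparison Lemma to each receiver.

\begin{lemma}\label{rx1}
One has $H_1(1+\eta)\leq2\Delta/\eta$ and $\log M_1\leqa nC_1$. The same holds for user~2.
\end{lemma}

\begin{IEEEproof}
Under $\Q$, $W_1$ is a function of $(X_1+Z_1,W_2)$. Hence, by~\eqref{cost3},
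\[
H(W_1|X_1+Z_1)=I(W_1;W_2|X_1+Z_1)\leq\Delta.
\]
Lemma~\ref{compare} with $u=1$ and~\eqref{cost4} give $H_1(1+\eta)\leq\Delta+(1+\eta)\Delta/\eta\leq2\Delta/\eta$, as $\eta\leq1/2$. By~\eqref{cost2} and~\eqref{increment}, $\log M_1\leq\Delta+H_1(1+\eta)+nC((1+\eta)P_1)\leqa nC_1$.
\end{IEEEproof}

\begin{lemma}\label{rx2}
Let $a>0$ and $a_\eta=a(1-\eta)$. Then
\[
H(W_1,W_2|Y_2)=H(W_1|Y_2)\leq H_1(a_\eta)+\Delta/\eta.
\]
\end{lemma}

\begin{IEEEproof}
Under $\Q$, $Y_2$ determines $W_2$, and therefore also $\sqrt a\,(Y_2-X_2)=aX_1+\sqrt aZ_2$. Apply the upper bound of Lemma~\ref{compare} with $u=a$ and $s=a_\eta$, and use~\eqref{cost4}.
\end{IEEEproof}

The next lemma deals with the dependence between the two inputs. It is a wringing argument (cf.~\cite{Ahlswede82,FongTan16,Kosut22}), carried out by revealing a very noisy observation of their sum. The projection $\Pi$ can be taken to be zero until Section~\ref{densities}.

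\begin{lemma}\label{wring}
Let $a>0$ and let $\Pi$ be an orthogonal projection of rank $k\geq0$. Then
\begin{multline}\label{sum}
\log(M_1M_2)\leqa nC_\Sigma+H_1(a_\eta)\\-\frac{a\E\|\Pi X_1\|^2}{2(1+P_\Sigma)}+kC(4nP_\Sigma).
\end{multline}
\end{lemma}

\begin{IEEEproof}
Put $W=(W_1,W_2)$, $U=\sqrt aX_1+X_2$, $U'=U-\Pi U$ and $nP'=nP_\Sigma-a\E\|\Pi X_1\|^2$. Let $J(t)=I(W;tU'+G_t)$ and $T=\eta U'+G_\eta$. By~\eqref{cost3} and $C(x)\leq x/2$,
\begin{align*}
J(\eta)&\leq I(W_1;W_2)+I(W_1;T|W_2)+I(W_2;T|W_1)\\
&\leq\Delta+\eta nP'/2.
\end{align*}
As $J$ is concave and $J(0)=0$, the mean-square error of $U'$ given $T$ is
\[
2J'(\eta)\leq2J(\eta)/\eta\leq nP'+2\Delta/\eta.
\]
Observing $(1+\eta)U'+G_{1+\eta}$ is equivalent to observing $T$ and $U'+G_1$, with independent noises. The maximum entropy bound for the second observation given the first yields
\[
J(1+\eta)\leq J(\eta)+nC\Bigl(P'+\frac{2\Delta}{n\eta}\Bigr)\leqa nC(P').
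\]
Since $\|U\|^2\leq2nP_\Sigma$, the $k$ coordinates in the range of $\Pi$ add at most $kC(4nP_\Sigma)$ to this mutual information. By the lower bound of Lemma~\ref{compare}, with $u=1$ and $\xi=Z_2$,
\begin{align*}
I(W;Y_2)&\leqa I\bigl(W;(1+\eta)U+G_{1+\eta}\bigr)\\
&\leqa nC(P')+kC(4nP_\Sigma).
\end{align*}
Now $C(P')\leq C_\Sigma-(P_\Sigma-P')/(2(1+P_\Sigma))$ by concavity, and $\log(M_1M_2)\leq\Delta+I(W;Y_2)+H(W|Y_2)$ by~\eqref{cost1}. Lemma~\ref{rx2} completes the proof.
\end{IEEEproof}

Each corner point now reduces to a bound on the single quantity $H_1(a_\eta)$.

\section{Corners Under Strong Interference}

For $a\geq1$ the sum-rate bound goes back to Han and Kobayashi~\cite{HK81} and Sato~\cite{Sato81}. Fong and Tan~\cite{FongTan16} proved a strong converse when both links are strong, and Kosut~\cite{Kosut22} obtained an $O(\sqrt n)$ remainder for the MAC. We need the following form.

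\begin{proposition}\label{strong}
If $a\geq1$, then $\log(M_1M_2)\leqa nC_\Sigma$.
\end{proposition}

\begin{IEEEproof}
By~\eqref{increment} and Lemma~\ref{rx1},
\[
H_1(a_\eta)\leq H_1(1-\eta)\leq H_1(1+\eta)+n\eta P_1\leqa0.
\]
Insert this in~\eqref{sum} with $\Pi=0$.
\end{IEEEproof}

\section{Sato's Corner}

For $a<1$ and vanishing error, the following bound is due to Sato~\cite{Sato78} and Costa~\cite{Costa85}, by way of a degraded broadcast channel.

\begin{proposition}\label{sato}
If $0\leq a<1$, then
\[
\log(M_1M_2)\leqa nC_1+nC\Bigl(\frac{P_2}{1+aP_1}\Bigr).
\]
\end{proposition}

\begin{IEEEproof}
For $a=0$ this follows from Lemma~\ref{rx1}. For $a>0$, \eqref{increment} and Lemma~\ref{rx1} give $H_1(a_\eta)\leqa nC_1-nC(aP_1)$. Insert this in~\eqref{sum} with $\Pi=0$, and note that $C_\Sigma-C(aP_1)=C(P_2/(1+aP_1))$.
\end{IEEEproof}

\section{Strong Converse at the ``Missing'' Corner}\label{missing}

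The proofs in~\cite{PW16,Rioul16} follow Costa's plan~\cite{Costa85}. Near capacity, $X_2+Z_2$ is almost Gaussian. The equivocation of $W_1$ is then almost constant between the signal-to-noise ratios $a\sigma$ and $a$, and by convexity it stays so up to $1$. We carry out this plan under $\Q$, with errors that are linear in the divergences involved. Define the information density
\begin{equation}\label{iota2}
\iota_2=\log\frac{\gamma_1(Z_2)}{\gamma_{1+P_2}(X_2+Z_2)}
\end{equation}
and the divergence $d_*=D(X_2+Z_2\|\gamma_{1+P_2}|W_1)$.

\begin{lemma}\label{AG}
One has $d_*\leq\E\iota_2-\log M_2+\Delta$ and $\E\iota_2\leqa nC_2$.
\end{lemma}

\begin{IEEEproof}
Under $\Q$, $W_2$ is a function of $(W_1,X_2+Z_2)$. Thus
\begin{align*}
h(X_2+Z_2|W_1)&=H(W_2|W_1)+h(Z_2|W_1,W_2)\\
&=H(W_2|W_1)-d_2-\E\log\gamma_1(Z_2)\\
&\geq\log M_2-\Delta-\E\log\gamma_1(Z_2),
\end{align*}
by~\eqref{cost1} and $H(W_1)\leq\log M_1$. This is the first claim. Next, the power constraint gives
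\[
\iota_2-nC_2\leq\sigma X_2\cdot Z_2+\tfrac12(1-\sigma)(n-\|Z_2\|^2).
\]
A Gaussian integration under $\PP$ then shows that
\[
\log\E_\PP e^{\eta(\iota_2-nC_2)}\leq n\eta^2\Bigl(\frac{\sigma^2P_2}2+\frac{(1-\sigma)^2}4\Bigr)\leq\frac{n\eta^2}4.
\]
The variational inequality $\E_\Q f\leq\Delta+\log\E_\PP e^f$ yields $\E\iota_2\leq nC_2+n\eta/4+\Delta/\eta$.
\end{IEEEproof}

\begin{lemma}\label{key}
If $0<a<1$, then $H_1(a_\eta)\leq K_\eta d_*+c\Delta/\eta$, where
\[
K_\eta=\frac{1+\eta-a_\eta}{(a_\eta-a\sqrt\sigma)(1-\sqrt\sigma)}
\]
satisfies $K\leq K_\eta\leq K+c\eta$.
\end{lemma}

\begin{IEEEproof}
Write $\sigma\sqrt a\,Y_2=a\sigma X_1+\xi$, where $\xi=\sigma\sqrt a\,(X_2+Z_2)$. By scaling, $D(\xi\|\gamma_{a\sigma}|W_1)=d_*$. With $u=a\sigma$ and $t=a\sqrt\sigma$,
\begin{align*}
H_1(a\sqrt\sigma)-\frac{d_*}{1-\sqrt\sigma}&\leq H(W_1|Y_2)&&\text{(Lemma~\ref{compare})}\\
&\leq H_1(a_\eta)+\frac\Delta\eta.&&\text{(Lemma~\ref{rx2})}
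\end{align*}
Since $H_1$ is convex and $a\sqrt\sigma<a_\eta<1+\eta$,
\[
\frac{H_1(a_\eta)-H_1(1+\eta)}{1+\eta-a_\eta}\leq\frac{H_1(a\sqrt\sigma)-H_1(a_\eta)}{a_\eta-a\sqrt\sigma}.
\]
Combine the two displays with $H_1(1+\eta)\leq2\Delta/\eta$. The constants are uniform in $\eta$ because $a_\eta-a\sqrt\sigma\geq a\eta_0$.
\end{IEEEproof}

\begin{proposition}\label{costa}
If $0<a<1$, then
\begin{align}
H_1(a_\eta)&\leqa K(nC_2-\log M_2),\label{equiv}\\
\log(M_1M_2)&\leqa nC_\Sigma+K(nC_2-\log M_2).\label{kink}
\end{align}
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{AG}, $d_*\leqa nC_2-\log M_2$, and in particular $\eta d_*\leqa0$. Lemma~\ref{key} gives~\eqref{equiv}, and~\eqref{sum} with $\Pi=0$ gives~\eqref{kink}.
\end{IEEEproof}

\begin{proposition}[Strong Converse at Every Corner]\label{every}
For all $a,b\geq0$ and $P_1,P_2>0$ there is a constant $c$ such that every code, of any length $n$, with $\PP(\cS)=e^{-\Delta}>0$ satisfies~\eqref{main} and
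\[
\log M_2\leq nC_2+c\,\bigl(\sqrt{n\Delta}+\Delta\bigr).
\]
The same holds at the other corner, with the users exchanged.
\end{proposition}

\begin{IEEEproof}
Take $\Q=\PP(\,\cdot\,|\cS)$. We claim that
\[
\log M_1\leqa nC'_1+(1+K)(nC_2-\log M_2).
\]
If $C'_1=\alpha$, this is Proposition~\ref{strong} or~\ref{costa}. Otherwise $K=0$ and $C'_1=\beta$. If $\beta=C_1$, add the two single-user bounds of Lemma~\ref{rx1}. If not, use Proposition~\ref{strong} or~\ref{sato} with the users exchanged; their proofs only require $\eta\leq1/2$. The bound $\log M_2\leqa nC_2$ is in Lemma~\ref{rx1}.

Finally, $\eta=\min(\eta_0,\sqrt{\Delta/n})$ gives $n\eta+\Delta/\eta\leq2\sqrt{n\Delta}+\Delta/\eta_0$. If $\Delta=0$, let $\eta\to0$.
\end{IEEEproof}

\begin{remark}
Let $R_i=\frac1n\log M_i$. If $R_1+(1+K)R_2$ exceeds its value at the corner by $\delta>0$, then~\eqref{main} gives
\[
\PP(\cS)\leq\exp\bigl(-n\min(\delta,\delta^2)/c\bigr).
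\]
For vanishing error, a supporting line of nonzero slope at Costa's corner was obtained in~\cite{GohariNair22} by an auxiliary receiver argument. The contribution of~\eqref{main} is its dependence on $\Delta$.
\end{remark}

\section{Almost Gaussian Information Densities}\label{densities}

From now on $0<a<1$, and probabilities and expectations refer to $\PP$ unless otherwise stated.

\begin{definition}[Second-Order Rates]
A sequence of codes has \emph{second-order rates} $(L_1,L_2)\in\R^2$ if
\begin{align*}
\log M_1&=nC'_1+\sqrt n\,L_1+o(\sqrt n),\\
\log M_2&=nC_2+\sqrt n\,L_2+o(\sqrt n).
\end{align*}
We let $p^*(L_1,L_2)$ be the supremum of $\limsup_n\PP(\cS)$ over all such sequences.
\end{definition}

Let $N_0,N_1,N_2,N_3$ be independent centered normal variables with variances $2$, $aP_1$, $P_2$ and $aP_1P_2$. Define
\begin{equation}\label{Gamma}
\begin{split}
\Gamma_2&=\frac{P_2N_0+2N_2}{2(1+P_2)},\\
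\Gamma_\Sigma&=\frac{P_\Sigma N_0+2(N_1+N_2+N_3)}{2(1+P_\Sigma)},
\end{split}
\end{equation}
and
\[
\Psi(x,y)=\Pr\{\Gamma_2\geq x,\ \Gamma_\Sigma\geq y\}.
\]
The pair $(\Gamma_2,\Gamma_\Sigma)$ has the nonsingular covariance matrix
\[
\begin{pmatrix}
\dfrac{P_2(P_2+2)}{2(1+P_2)^2}&\dfrac{P_2(P_\Sigma+2)}{2(1+P_2)(1+P_\Sigma)}\\[3mm]
\dfrac{P_2(P_\Sigma+2)}{2(1+P_2)(1+P_\Sigma)}&\dfrac{P_\Sigma(P_\Sigma+2)+2aP_1P_2}{2(1+P_\Sigma)^2}
\end{pmatrix},
\]
which is the dispersion matrix at a corner of the MAC seen by receiver~2~\cite{ML15,SMG15,Tan26}. For a Gaussian density $g$ on $\R^n$, put
\[
\iota_\Sigma=\log\frac{\gamma_1(Z_2)}{g(Y_2)}.
\]

The proof of the next lemma follows Tan's scheme~\cite{Tan26}: padding, trimming, removal of a small subspace, and a Brascamp--Lieb inequality. There are two differences. Receiver~2 need not decode $W_1$, so the spectral estimate has to come from Section~\ref{missing}. Also, we need the limit conditionally on $W_1$.

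We use the entropic Brascamp--Lieb inequality~\cite{CarlenCordero09} in the following form. If $u_j$ are unit vectors and $c_j\geq0$ satisfy $\sum_jc_ju_ju_j^{\mathsf T}\preceq\mathbf I$, then
\begin{equation}\label{BL}
\sum\nolimits_jc_j\,D\bigl(u_j\cdot\xi\,\|\,\mathcal N(0,v)\bigr)\leq D(\xi\|\gamma_v).
\end{equation}
(The usual statement has equality with $\mathbf I$; one reduces to it by adding further vectors.)

\begin{lemma}\label{CLT}
Consider codes with second-order rates $(L_1,L_2)$ and $\PP(\cS)\to p>0$, along any sequence of lengths $n\to\infty$. They can be modified, keeping these rates and $\liminf\PP(\cS)\geq p$, so that the following holds. There are Gaussian densities $g$ and message sets $\cG$ with $\PP\{W_1\in\cG\}\to1$ such that
\begin{multline*}
\PP\bigl\{\iota_2\geq nC_2+x\sqrt n,\ \iota_\Sigma\geq nC_\Sigma+y\sqrt n\ \big|\ W_1=w\bigr\}\\
\leq\Psi(x,y)+o(1),
\end{multline*}
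uniformly in $w\in\cG$ and $x,y\in\R$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: padding and trimming.} Append two coordinates, one for each user and both ignored by the decoders, so that $\|X_i\|^2=nP_i$ exactly for the new length $n$. This changes neither $\PP(\cS)$ nor the second-order rates. Let
\[
\cA_i=\{w:\PP(\cS|W_i=w)\geq1/n\}.
\]
Then $\PP(\cS\cap\{W_i\notin\cA_i\})\leq1/n$, so $|\cA_i|/M_i\geq\PP(\cS)-1/n$. The modified code is the subcode $\cA_1\times\cA_2$. It has the same second-order rates, and it succeeds with probability at least $\PP(\cS)-2/n$.

\emph{Step 2: two estimates.} For the untrimmed code, let $\Q_i$ be the law under which $W_i$ is uniform on $\cA_i$ and the other variables follow $\PP(\,\cdot\,|W_i,\cS)$. Its density with respect to $\PP$ is at most $nM_i/|\cA_i|$, so it is error-free with cost $O(\log n)$. With $\eta=n^{-1/2}$, the error hidden in $\leqa$ is $O(\sqrt n\log n)$. Note that $W_i$ has the same law under $\Q_i$ as in the subcode.

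Under $\Q_2$, Lemma~\ref{rx1} and~\eqref{increment} give $H_2(1)=O(\sqrt n\log n)$. Hence, in the subcode,
\begin{equation}\label{est1}
\begin{split}
D(X_2+Z_2\|\gamma_{1+P_2})&=nC_2-\log|\cA_2|+H_2(1)\\
&=O(\sqrt n\log n).
\end{split}
\end{equation}
Let $k=\lceil n^{1/4}\rceil$, and let $\Pi$ project onto the span of $k$ leading eigenvectors of the matrix $\E X_1X_1^{\mathsf T}$ of the subcode. Under $\Q_1$, \eqref{sum} and~\eqref{equiv} give
\begin{equation}\label{est2}
\E\|\Pi X_1\|^2=O(\sqrt n\log n),
\end{equation}
because $nC_\Sigma-\log(M_1M_2)$ and $nC_2-\log M_2$ are $O(\sqrt n)$. Each remaining eigenvalue is at most $\E\|\Pi X_1\|^2/k$. So $X'_1=X_1-\Pi X_1$ satisfies
\begin{equation}\label{est3}
\E X'_1X_1'^{\mathsf T}\preceq O(n^{1/4}\log n)\,\mathbf I.
\end{equation}
From here on we work with the subcode.

\emph{Step 3: the limit law.} By~\eqref{est2}, the set $\cG'$ of messages for which $\|\Pi X_1\|^2\leq n^{3/4}$ has probability tending to one. On this set $\|X'_1\|^2/n\to P_1$ uniformly. For $w\in\cG'$ let $u_w$ be the unit vector along $X'_1$. By~\eqref{est3},
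\[
\frac1{|\cA_1|}\sum_{w\in\cG'}u_wu_w^{\mathsf T}\preceq O(n^{-3/4}\log n)\,\mathbf I.
\]
Let $e_w=D\bigl(u_w\cdot(X_2+Z_2)\|\mathcal N(0,1+P_2)\bigr)$. By~\eqref{BL} and~\eqref{est1},
\[
\frac1{|\cA_1|}\sum_{w\in\cG'}e_w=O(n^{-1/4}\log^2n).
\]
Thus $\cG=\{w\in\cG':e_w\leq n^{-1/8}\}$ has probability tending to one.

Condition on $W_1=w$, for an arbitrary sequence of messages $w\in\cG$. This does not affect $(X_2,Z_2)$. By Pinsker's inequality, $u_w\cdot(X_2+Z_2)$ converges in law to $\mathcal N(0,1+P_2)$. Dividing characteristic functions, $u_w\cdot X_2$ converges in law to $\mathcal N(0,P_2)$. In particular, $\rho=u_w\cdot X_2/\|X_2\|$ tends to zero in probability. By rotation invariance, given $X_2$, the triple $(\|Z_2\|^2,\,u_w\cdot Z_2,\,X_2\cdot Z_2/\|X_2\|)$ is distributed as
\[
\bigl(\|\zeta\|^2,\ \zeta_1,\ \rho\zeta_1+\sqrt{1-\rho^2}\,\zeta_2\bigr),
\]
where $\zeta$ is standard Gaussian in $\R^n$ and independent of $X_2$. The central limit theorem for $\sum_{j\geq3}\zeta_j^2$ now shows that
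\begin{equation}\label{four}
\frac{\bigl(n-\|Z_2\|^2,\ \sqrt aX'_1\!\cdot\! Z_2,\ X_2\!\cdot\! Z_2,\ \sqrt aX'_1\!\cdot\! X_2\bigr)}{\sqrt n}
\end{equation}
converges in law to $(N_0,N_1,N_2,N_3)$.

\emph{Step 4: the information densities.} Define $\Gamma_2^{(n)},\Gamma_\Sigma^{(n)}$ by~\eqref{Gamma}, with the vector~\eqref{four} in place of its limit. Then $\iota_2=nC_2+\sqrt n\,\Gamma_2^{(n)}$. Let $g$ be centered Gaussian with covariance $(1+P_\Sigma)(\mathbf I-\Pi)+n\Pi$. Since
\begin{multline*}
\|Y_2-\Pi Y_2\|^2\leq naP_1+2\sqrt aX'_1\cdot(X_2+Z_2)\\+\|X_2+Z_2\|^2,
\end{multline*}
we obtain
\[
\iota_\Sigma\leq nC_\Sigma+\sqrt n\,\Gamma_\Sigma^{(n)}+\frac k2\log n+\frac{\|Y_2\|^2}{2n}.
\]
The last two terms are $o(\sqrt n)$ in conditional probability. As $\Psi$ is continuous, convergence in law gives the stated bound uniformly in $(x,y)$. As the sequence of messages was arbitrary, the bound is also uniform over $\cG$.
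\end{IEEEproof}

\section{Dispersion at the ``Missing'' Corner}

On the MAC, correct decoding essentially requires $\iota_2\geq\log M_2$ and $\iota_\Sigma\geq\log(M_1M_2)$, and this is the starting point of~\cite{Tan26}. On the interference channel the second condition can fail, since user~1 may send information that receiver~2 leaves undecoded. The next lemma shows that any relaxation of the second condition is paid for in the first. The amount traded depends on $W_1$ only, and not on $W_2$ or on the noise.

\begin{lemma}[Trade Lemma]\label{trade}
For every code and every $\eta\in(0,\eta_0]$ there is a function $\varphi\geq0$ such that, for every Gaussian density $g$ and every $\nu>0$, each of the events
\begin{align*}
&\cS\cap\{\iota_2<\log M_2+\varphi(W_1)-\nu\},\\
&\cS\cap\{\iota_\Sigma<\log(M_1M_2)-K_\eta\varphi(W_1)-\nu\}
\end{align*}
has probability at most $e^{-\eta\nu/c}$.
\end{lemma}

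\begin{IEEEproof}
Define
\[
K_\eta\varphi(w)=\E\log F_{a_\eta,w}(G_{a_\eta}),
\]
where $F$ is given by~\eqref{F} for the codebook of user~1 with the \emph{uniform} prior. Let $\Q$ be any error-free law, and let entropies refer to $\Q$. Then $K_\eta\E_\Q\varphi(W_1)-H_1(a_\eta)$ is the average divergence between the posteriors of $W_1$ given $a_\eta X_1+G_{a_\eta}$, computed with the prior given by $\Q$ and with the uniform prior. By the chain rule and~\eqref{cost2},
\begin{equation}\label{linear}
H_1(a_\eta)\leq K_\eta\E_\Q\varphi(W_1)\leq H_1(a_\eta)+\Delta.
\end{equation}
Together with Lemmas~\ref{key} and~\ref{AG} and $K_\eta\geq K>0$, this gives
\begin{equation}\label{trade1}
\log M_2+\E_\Q\{\varphi(W_1)-\iota_2\}\leq c\Delta/\eta.
\end{equation}
Next, $h(Y_2)\leq-\E_\Q\log g(Y_2)$ implies $I(W_1,W_2;Y_2)\leq\E_\Q\iota_\Sigma+d_2$. By~\eqref{cost1}, Lemma~\ref{rx2} and~\eqref{linear},
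\begin{equation}\label{trade2}
\log(M_1M_2)-\E_\Q\{K_\eta\varphi(W_1)+\iota_\Sigma\}\leq\Delta+\Delta/\eta.
\end{equation}
Let $\cA$ be one of the two events, and suppose that $\PP(\cA)>0$. For $\Q=\PP(\,\cdot\,|\cA)$, the left side of~\eqref{trade1} or~\eqref{trade2}, respectively, is at least $\nu$. Hence $-\log\PP(\cA)=\Delta\geq\eta\nu/c$.
\end{IEEEproof}

Achievability follows the random coding argument for the MAC~\cite{ML15,SMG15}. We give it in full because the same code must also serve receiver~1.

\begin{lemma}\label{achieve}
For all $b\geq0$ and $(L_1,L_2)\in\R^2$ there are codes with these second-order rates and $\liminf_n\PP(\cS)\geq\Psi(L_2,L_1+L_2)$.
\end{lemma}

\begin{IEEEproof}
Draw the codewords of user~$i$ independently from $\gamma_{P_i}$ conditioned on $nP_i-1\leq\|x\|^2\leq nP_i$. This shell has probability of order $n^{-1/2}$, so the codeword density is at most $c\sqrt n\,\gamma_{P_i}$.

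On observing $y$, receiver~2 accepts a pair of codewords $(x_1,x_2)$ if, with $z=y-\sqrt ax_1-x_2$, the ratios
\[
\frac{\gamma_1(z)}{\gamma_{1+aP_1}(y-x_2)},\quad\frac{\gamma_1(z)}{\gamma_{1+P_2}(y-\sqrt ax_1)},\quad\frac{\gamma_1(z)}{\gamma_{1+P_\Sigma}(y)}
\]
exceed $n^2M_1$, $n^2M_2$ and $n^2M_1M_2$, respectively. If only the first message is wrong, or only the second, or both, then the corresponding ratio has mean $O(n)$. By Markov's inequality and the union bound, some wrong pair is accepted with probability $O(1/n)$.

For the transmitted pair, $1/n$ times the logarithm of the first ratio tends in probability to $C(aP_1)>C'_1$. The codewords have independent uniform directions, so the argument for~\eqref{four} applies with $X'_1=X_1$. The logarithms of the other two ratios, centered at $nC_2$ and $nC_\Sigma$ and divided by $\sqrt n$, therefore converge in law to $(\Gamma_2,\Gamma_\Sigma)$. The transmitted pair is accepted with probability tending to $\Psi(L_2,L_1+L_2)$.

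If $b>1$, receiver~1 runs the same three tests with its own gains. Its error probability vanishes, since $C_1>C'_1$, $C(bP_2)>C_2$ and $C(P_1+bP_2)>C_\Sigma$. If $b\leq1$, it compares $\gamma_{1+bP_2}(y-x_1)/\gamma_{1+P_1+bP_2}(y)$ with $n^2M_1$. Its error probability again vanishes, by the same argument, since $C(P_1/(1+bP_2))>C'_1$. Some code does at least as well as the ensemble average.
\end{IEEEproof}

To describe where the two bounds meet, define
\[
r(x,y)=\frac{\partial_x\Psi(x,y)}{\partial_y\Psi(x,y)}.
\]

\begin{lemma}\label{ratio}
The function $r$ is strictly increasing in $x$. For fixed $x$, it decreases strictly from $+\infty$ to $0$ as $y$ runs over $\R$.
\end{lemma}

\begin{IEEEproof}
Let $f$ be the density of $(\Gamma_2,\Gamma_\Sigma)$. The conditional laws of $\Gamma_\Sigma$ given $\Gamma_2=x$, and of $\Gamma_2$ given $\Gamma_\Sigma=y$, have the form $\mathcal N(\theta x,s^2)$ and $\mathcal N(\theta'y,s'^2)$, with $\theta,\theta'>0$. Therefore
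\begin{align*}
-\partial_x\Psi&=f(x,y)\,s\,m\bigl((y-\theta x)/s\bigr),\\
-\partial_y\Psi&=f(x,y)\,s'\,m\bigl((x-\theta'y)/s'\bigr),
\end{align*}
where Mills' ratio $m(z)=\int_0^\infty e^{-zv-v^2/2}\,dv$ decreases strictly from $+\infty$ to $0$. Take the quotient.
\end{IEEEproof}

\begin{proposition}[Dispersion]\label{dispersion}
Let $0<a<1$, $b\geq0$ and $P_1,P_2>0$, and let $K$ be given by~\eqref{K}.
\begin{enumerate}
\item[(a)] For all $(L_1,L_2)\in\R^2$,
\begin{multline}\label{sandwich}
\Psi(L_2,L_1+L_2)\leq p^*(L_1,L_2)\\\leq\max_{t\geq0}\Psi(L_2+t,\,L_1+L_2-Kt).
\end{multline}
\item[(b)] If $r(L_2,L_1+L_2)\geq K$, then
\begin{equation}\label{exact}
p^*(L_1,L_2)=\Psi(L_2,L_1+L_2).
\end{equation}
For each $L_2$, this covers all $L_1$ up to a finite threshold.
\item[(c)] Let $0<\varepsilon<1$ and $\lambda>1+K$. The supremum of $\log M_1+\lambda\log M_2$ over codes of length $n$ with error probability at most $\varepsilon$ equals
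\[
n(C'_1+\lambda C_2)+\sqrt n\,\Lambda+o(\sqrt n),
\]
where $\Lambda=\max\{(\lambda-1)x+y:\Psi(x,y)\geq1-\varepsilon\}$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) The lower bound is Lemma~\ref{achieve}. For the upper bound, pass to a subsequence along which $\PP(\cS)\to p$. We may assume $p>0$. Modify the codes as in Lemma~\ref{CLT}, and apply Lemma~\ref{trade} to the modified codes, with $\eta=n^{-1/8}$ and $\nu=n^{1/4}$. Put $\tau=\varphi(W_1)/\sqrt n\geq0$. Outside an event of vanishing probability, $\cS$ implies
\begin{align*}
\iota_2&\geq nC_2+\sqrt n\,\bigl(L_2+\tau-o(1)\bigr),\\
\iota_\Sigma&\geq nC_\Sigma+\sqrt n\,\bigl(L_1+L_2-K_\eta\tau-o(1)\bigr),
\end{align*}
where the $o(1)$ terms are deterministic. Condition on $W_1$, which fixes $\tau$. Lemma~\ref{CLT} and the uniform continuity of $\Psi$ give
\[
p\leq\sup_{t\geq0}\Psi(L_2+t,\,L_1+L_2-K_\eta t)+o(1).
\]
The function under the supremum is at most $\Pr\{\Gamma_2\geq L_2+t\}$, which tends to zero as $t\to\infty$. The supremum is therefore attained, and we may let $K_\eta\to K$.

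(b) The derivative in $t$ of the function maximized in~\eqref{sandwich} is $(r-K)\,\partial_y\Psi$, and $\partial_y\Psi<0$. By Lemma~\ref{ratio}, $r$ increases along this ray. If $r\geq K$ at $t=0$, the maximum is thus attained at $t=0$. The last assertion also follows from Lemma~\ref{ratio}.

(c) The set $\{\Psi\geq1-\varepsilon\}$ is closed and bounded above in both coordinates, so $\Lambda$ is attained at some $(x,y)$. For $\delta>0$ one has $\Psi(x,y-\delta)>1-\varepsilon$. Lemma~\ref{achieve} with $L_2=x$ and $L_1=y-x-\delta$ gives the lower bound, on letting $\delta\to0$.

For the upper bound take codes within $1$ of the supremum, and put
\[
\ell_1=\frac{\log M_1-nC'_1}{\sqrt n},\qquad\ell_2=\frac{\log M_2-nC_2}{\sqrt n}.
\]
By Proposition~\ref{every}, $\ell_2$ and $\ell_1+(1+K)\ell_2$ are bounded above, and we have just seen that $\ell_1+\lambda\ell_2$ is bounded below. Since $\lambda>1+K$, the pair $(\ell_1,\ell_2)$ is bounded. Let $(L_1,L_2)$ be any limit point. The proof of (a) applies along the corresponding subsequence, and yields $t\geq0$ with $\Psi(L_2+t,L_1+L_2-Kt)\geq1-\varepsilon$. Hence
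\[
\Lambda\geq L_1+\lambda L_2+(\lambda-1-K)\,t\geq L_1+\lambda L_2,
\]
as required.
\end{IEEEproof}

\begin{remark}
Fix $\varepsilon$, and define $x_\varepsilon$ by $\Pr\{\Gamma_2\geq x_\varepsilon\}=1-\varepsilon$. This is the best second-order rate of user~2 in the absence of interference. On the curve $\Psi(x,y)=1-\varepsilon$ one has $y\to-\infty$ and $r\to\infty$ as $x\uparrow x_\varepsilon$. So for every $L_2$ in an interval ending at $x_\varepsilon$, the best $L_1$ is the solution of $\Psi(L_2,L_1+L_2)=1-\varepsilon$. This is the second-order counterpart of Costa's statement: when user~2 is close enough to its single-user limit, it is optimal for receiver~2 to decode the interference in full. If $0<a,b<1$, this applies at both corners.
\end{remark}

Some restriction is necessary in (b). To see this we spend $O(\sqrt n)$ channel uses on the superposition scheme studied in~\cite{CostaNair16}. A similar device is used in~\cite{ScarlettTan15}.

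\begin{proposition}\label{necessary}
Let $0<a<1$, $b=0$ and $\kappa=\frac{1-a}{a(1-\sigma)}$. Then
\[
p^*(L_1,L_2)\geq\max_{t\geq0}\Psi(L_2+t,\,L_1+L_2-\kappa t).
\]
In particular, \eqref{exact} is false when $r(L_2,L_1+L_2)<\kappa$.
\end{proposition}

\begin{IEEEproof}
Let user~1 put power $v\in(0,P_1)$ in a layer that receiver~2 treats as noise, and the remaining power in a layer that both receivers decode first. With vanishing error, this achieves
\begin{align*}
R_1&=C(v)+C\Bigl(\frac{a(P_1-v)}{1+av+P_2}\Bigr),\\
R_2&=C\Bigl(\frac{P_2}{1+av}\Bigr).
\end{align*}
As $v\to0$,
\[
\kappa_v=\frac{R_1+R_2-C_\Sigma}{C_2-R_2}=\frac{C(v)-C(av)}{C(av)-C(a\sigma v)}\longrightarrow\kappa.
\]
Fix $t>0$ and use such codes on $\lfloor t\sqrt n/(C_2-R_2)\rfloor$ coordinates. On the other coordinates use the codes of Lemma~\ref{achieve} with second-order rates $(L_1-(1+\kappa_v)t,\,L_2+t)$. The combined codes have second-order rates $(L_1,L_2)$, and
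\[
\liminf\PP(\cS)\geq\Psi(L_2+t,\,L_1+L_2-\kappa_vt).
\]
Now let $v\to0$. If $r<\kappa$, the resulting bound has a positive derivative at $t=0$.
\end{IEEEproof}

\begin{remark}
One has $K/\kappa=(1+\sqrt\sigma)/(1-\sqrt\sigma)$. For the {\sf Z}-interference channel, the threshold $K$ in (b) is thus optimal up to a factor that depends on neither $a$ nor $P_1$, and that tends to $1$ as $P_2\to\infty$.
\end{remark}

\section{Conclusion}

Every corner point of the two-user Gaussian interference channel satisfies an exponential strong converse. At Costa's corner, the second-order boundary agrees along an explicit unbounded arc with that of the MAC at the interfered receiver, although this receiver has only one message to decode. Both results come from comparing almost Gaussian noise with Gaussian noise of another power. We have not determined the remainder of the second-order boundary, which by Proposition~\ref{necessary} involves coding schemes other than joint decoding. Nor do we prove a strong converse for the whole capacity region.

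\end{document}
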